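# Learning from Weak Labeler Constraints in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider programmatic weak supervision in which the only side information is an upper bound on the error of each weak labeler. Agrawal et al. (2025) proposed to denoise the labelers by finding one hypothesis that respects all of these bounds. Their guarantees apply to feasible hypotheses, but the constraints are nonconvex and discontinuous, and no efficient method was known to satisfy them. We give a polynomial-time approximation scheme for this problem. It covers linear classifiers and ReLU networks of fixed size, under any unknown input distribution whose $\chi^2$ divergence from the Gaussian is polynomially bounded. The $m$ labelers may be arbitrarily dependent, and each may vote on an arbitrary set of probability at least $\mu$. For any fixed slack in the constraints, the running time is polynomial in $m$, $1/\mu$ and the dimension, provided the dimension exceeds a polylogarithmic threshold. For Gaussian inputs this threshold is of order $\log m\cdot\log(1/\mu)$. The resulting error is within a factor of two of what a computationally unbounded learner can guarantee from the slackened bounds. Finally, under the Exponential Time Hypothesis, the problem requires quasi-polynomial time at a dimension only a factor $\log\log m$ below the threshold.

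## 1 Introduction

Hand labeling is often the most costly part of building a classifier. Programmatic weak supervision replaces it with weak labelers, such as rules and pretrained models, that vote on some inputs and abstain on the rest (Ratner et al., 2016). The learner must correct their mistakes where they vote and extrapolate where they do not.

The usual remedy is a generative model of the votes, which rests on independence assumptions that are hard to check. Agrawal et al. (2025) assume only a bound on each labeler's error. They search a hypothesis class for a classifier that disagrees with each labeler no more than its bound allows, and they show how these constraints combine with the class to remove noise. Their alternating minimization decreases a penalized objective, but is not known to reach a feasible classifier. This leaves open whether the denoising can be carried out efficiently. They suggest drawing on the theory of learning with noisy labels, while noting that its results do not apply directly.

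That theory offers efficient algorithms under structured marginals (Awasthi et al., 2017). A single labeler that never abstains gives proper agnostic learning, which is understood for Gaussian inputs (Diakonikolas et al., 2021a; Tikhonov & Vasilyan, 2026). These algorithms search exhaustively in a subspace extracted from the labels. To control the error on a set of probability $\mu$ they need accuracy proportional to $\mu$, which puts $1/\mu$ in the exponent. Merging the subspaces of $m$ labelers puts $m$ there too. Recent learners for reweighted Gaussians (Diakonikolas et al., 2026b) treat one distribution and return a hypothesis outside the class. In our problem, leaving the class can forfeit all of the denoising (Example 4.2).

Our first contribution is an algorithm that satisfies all constraints up to any fixed slack, with a single member of the class, in polynomial time (Theorem 2.2). It uses only unlabeled samples and their weak labels.

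Our second contribution is the pair of structural results behind it (Section 3). The effect of any weak labeler on every Lipschitz loss of a few linear projections is controlled by one matrix of logarithmic trace, which can be learned from samples. Also, a labeler can concentrate near only polynomially many essentially different hyperplanes, and these can be listed.

Our third contribution is to show that these guarantees are close to the best possible (Section 4). The error is minimax up to a factor of two and the slack. The requirement that the dimension be *large* enough is necessary up to a doubly logarithmic factor. Appendix A discusses further related work and the origins of our tools.

## 2 Satisfying weak labeler constraints

**Setup:** Inputs $X\in\mathbb R^d$ have an unknown law $P_X$, and labels lie in $[K]$. A weak labeler $g_j$, $j\in[m]$, votes on a set $S_j$ with $P_X(S_j)\ge\mu$ and abstains elsewhere. Its votes may be randomized. The learner receives independent copies of $(X,g_1(X),\dots,g_m(X))$. We write $\nu_j=P_X(\cdot\mid S_j)$, $\gamma$ for the standard Gaussian law, $|\cdot|$ for the Euclidean norm, and $C$ for absolute constants.

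**Error bounds and feasible classifiers:** Let $\rho_j(f)=\Pr_{X\sim\nu_j}(f(X)\ne g_j(X))$. Given bounds $\eta_j$ and a class $\mathcal F$, put
$$\widetilde{\mathcal F}_\epsilon=\{f\in\mathcal F:\ \rho_j(f)\le\eta_j+\epsilon\ \text{ for all } j\in[m]\}.$$
If the bounds are valid and the target $f^*$ lies in $\mathcal F$, then $f^*\in\widetilde{\mathcal F}_0$.

**Input distributions:** Call $\nu$ *$\Lambda$-smooth* if $\int(d\nu/d\gamma)^2d\gamma\le e^\Lambda$. We assume that $\int(dP_X/d\gamma)^2d\gamma\le\kappa$ for a known $\kappa$. Examples include the Gaussian conditioned on any event of probability $1/\kappa$, and any mixture of Gaussians $\mathcal N(c,I)$ with $|c|^2\le\ln\kappa$. Set
$$\Lambda=\ln(3K\kappa/\mu^2),\qquad N=m\,d\,e^{\Lambda}.$$
Then every $\nu_j$ is $\Lambda$-smooth.

**Hypothesis classes:** Fix a rule $\psi:\{\pm1\}^k\to[K]$. For $W\in\mathbb R^{k\times d}$ let $f_{W,b}(x)=\psi(\operatorname{sign}(Wx-b))$. We assume $d\ge2k$.

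**Definition 2.1.** A class $\mathcal F$ of classifiers $f_{W,b}$ is *admissible* if it is closed under orthogonal changes of coordinates and can be enumerated in low dimension. The latter means that, for every $\alpha\in(0,1)$, one can list in time $(2/\alpha)^{\mathrm{poly}(k)}$ members of $\mathcal F$ that form an $\alpha$-net, in Gaussian disagreement probability, of the members depending only on the first $2k$ coordinates.

Halfspaces, intersections of halfspaces and multiclass linear classifiers are admissible. So are ReLU networks with $h$ hidden units, with $k=2^h(h+K^2)$, with or without a bound on the Euclidean norm of the weights (Appendix D.4).

**Theorem 2.2 (Main theorem).** *Let $\mathcal F$ be admissible, let $\epsilon\in(0,1/2]$, and suppose $\widetilde{\mathcal F}_0\neq\emptyset$. If*
$$d\ \ge\ \mathrm{poly}(k/\epsilon)\cdot\Lambda\ln(2m),\tag{1}$$
*then an algorithm using $N^{\mathrm{poly}(k/\epsilon)}$ samples and time returns a member of $\widetilde{\mathcal F}_\epsilon$ with probability at least $0.99$. Without (1), time $N^{\mathrm{poly}(k/\epsilon)\Lambda\ln(2\Lambda)}$ suffices.*

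Each "poly" denotes a universal polynomial. To minimize a weight decay regularizer $\mathcal R$ subject to the constraints, as Agrawal et al. propose, one applies the theorem to the classes $\{\mathcal R\le r\}$ and bisects on $r$.

We count real arithmetic operations and treat eigendecompositions as exact. "With high probability" means that the failure probability can be reduced to $\delta$ at the cost of a factor $\mathrm{polylog}(1/\delta)$. Every subroutine uses fresh samples, with $\delta$ small enough for a union bound over all calls.

## 3 Algorithms

We first summarize each weak labeler by a matrix. We then solve the problem for Lipschitz losses, and finally reduce the discontinuous constraints to that case. Proofs appear in Appendices B to D.

### 3.1 Sketching a weak labeler

A *frame* is a matrix $V\in\mathbb R^{k\times d}$ with $VV^\top=I$. Frames lie in the convex set $\mathcal B=\{A\in\mathbb R^{k\times d}:\|A\|_{\rm op}\le1\}$. For $M\succeq0$ write $\|A\|_M^2=\operatorname{tr}(AMA^\top)$, and for a vector write $\|u\|_M^2=u^\top Mu$.

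**Definition 3.1.** For $\Lambda\geq 1$, a *$\Lambda$-source* is a random pair $(a,X)$ in which $X$ is $\Lambda$-smooth and the *tag* $a$ lies in a known set of size at most $e^\Lambda$. For $L\ge1$, an *$L$-loss* is a function $\ell(a,z)\in[0,1]$ that is $L$-Lipschitz in $z\in\mathbb R^k$. Its *relaxed risk* at $A\in\mathcal B$ is
$$\mathcal L(A)=\mathbb E\,\ell(a,\,AX+\Sigma_AG),\qquad \Sigma_A=(I-AA^\top)^{1/2},$$
where $G\sim\mathcal N(0,I_k)$ is independent of $(a,X)$.

The tag will contain the weak label, and it may depend on $X$ arbitrarily. On frames, $\mathcal L$ is the ordinary risk. Let $\theta=kL/\epsilon$.

**Theorem 3.2.** *Given samples from a $\Lambda$-source, one can compute in time $(de^\Lambda)^{\mathrm{poly}(\theta)}$ a matrix $M\succeq0$ such that, with high probability, $\operatorname{tr}M\le\mathrm{poly}(\theta)\Lambda$ and*
$$|\mathcal L(A)-\mathcal L(A')|\le\|A-A'\|_M+\epsilon$$
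*for all $L$-losses and all $A,A'\in\mathcal B$ simultaneously.*

We call $M$ a *sketch* of accuracy $\epsilon$. The gradient of $\mathcal L$ is approximately a correlation with the score of the source relative to the Gaussian. After slight smoothing, this score has mean square $\mathrm{poly}(\theta)\Lambda$. We need only its projection on a suitable space of polynomials, and this projection can be estimated. The trace must be linear in $\Lambda$, because the next step takes time exponential in the trace.

### 3.2 Constraints on Lipschitz losses

Suppose $M$ has eigenpairs $(\lambda_l,v_l)$ and trace at most $T$. A *random $M$-step* of accuracy $\epsilon$ from $A$ draws $i\in[k]$ uniformly and $\xi=\sum_l\pm\sqrt{\lambda_l}\,v_l$ with independent uniform signs. It moves to the Frobenius projection onto $\mathcal B$ of
$$A+\frac{\epsilon}{T\sqrt{2k}}\,e_i\xi^\top .$$

**Lemma 3.3.** *Fix a frame $V$ and let $n=\lfloor2k^2T/\epsilon^2\rfloor+1$. Let $A_0=0$, and obtain $A_{t+1}$ from $A_t$ by a random $M_t$-step, where $M_t$ may depend on the past. With probability at least $(24k)^{-n}$, some $t<n$ has $\|V-A_t\|_{M_t}<\epsilon$.*

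We always step with the sketch of a violated constraint. For fixed $\theta$ the walk has length $O(\Lambda)$, however many constraints there are, so it succeeds with inverse polynomial probability. We then complete $A$ to a frame using random directions. In high dimension, no labeler can distinguish these directions from the independent noise $G$.

**Theorem 3.4.** *Consider $m$ $\Lambda$-sources with given $L$-losses, and suppose that some frame $V^*$ has $\mathcal L_j(V^*)\le\eta_j$ for all $j$. If $d\ge\mathrm{poly}(\theta)\Lambda\ln(2m)$, then $N^{\mathrm{poly}(\theta)}$ operations and loss evaluations suffice to find, with high probability, a frame $V$ with $\mathcal L_j(V)\le\eta_j+\epsilon$ for all $j$. For smaller $d$, $N^{\mathrm{poly}(\theta)\Lambda\ln(2\Lambda)}$ suffice.*

This already handles the second objective of Agrawal et al., which constrains predicted probabilities.

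**Corollary 3.5.** *Consider softmax networks $p$ with one hidden layer of $k$ ReLU units and parameter norm at most $L$. Suppose one of them satisfies $\mathbb E_{\nu_j}[1-p(X)_{g_j(X)}]\le\eta_j$ for all $j$, and $d\ge\mathrm{poly}(kKL/\epsilon)\Lambda\ln(2m)$. Then a network in this class that satisfies these constraints up to $\epsilon$ can be found with high probability in time $N^{\mathrm{poly}(kKL/\epsilon)}$.*

### 3.3 Constraints on the classifier

A labeler may place all its votes within distance $\mu$ of the decision boundary. A ramp approximation of the zero-one loss would then need slope about $1/\mu$, and Theorem 3.4 would take exponential time. We therefore locate such boundaries in advance. For a $\Lambda$-smooth $\nu$ and any $w\in\mathbb R^d$, let
$$\pi_s(w)=\max_b\ \nu(|w\cdot X-b|\le s).$$
A long vector $w$ with large $\pi_s(w)$ describes a thin slab that carries much of the mass.

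**Lemma 3.6.** *A set of vectors with $\pi_s(w)\ge\alpha$ and pairwise distances greater than $32s/\alpha$ has at most $e^{4\Lambda/\alpha}$ elements.*

**Theorem 3.7.** *Let $\alpha\in(0,1/2]$. From samples of $\nu$, in time $(de^\Lambda)^{\mathrm{poly}(1/\alpha)}$, one can compute a list of at most $e^{32\Lambda/\alpha}$ vectors, called anchors, with the following property. For each fixed $w$ with $\pi_1(w)\ge\alpha$, with high probability some anchor is within distance $\varrho=1100/\alpha$ of $w$.*

Scale each row of the target until it just has a constant margin on most of every coverage set. That row is then within $\varrho$ of an anchor, and finding the bounded remainder is a Lipschitz problem.

**Summary of the algorithm.**

1. Compute the anchors of every labeler.
2. For each $k$-tuple of anchors, guess $O(k^2)$ real parameters on a grid, and replace every constraint by a ramp loss.
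3. Sketch the resulting sources. Run random walks guided by violated constraints, and complete a successful endpoint to a frame.
4. The frame and the anchors lie in a subspace of dimension $2k$. Enumerate a net of $\mathcal F$ on each subspace found, and return the classifier with the smallest estimated violation.

## 4 Theoretical analysis of optimality

### 4.1 Error guarantee on the whole input space

Let $D_\epsilon=\sup\{P_X(f\ne f'):f,f'\in\widetilde{\mathcal F}_\epsilon\}$.

**Corollary 4.1.** *Suppose $f^*\in\widetilde{\mathcal F}_0$. With probability at least $0.99$, the output $\hat f$ of Theorem 2.2 equals $f^*$ wherever all members of $\widetilde{\mathcal F}_\epsilon$ agree, and $P_X(\hat f\ne f^*)\le D_\epsilon$. Every learner given the bounds $\eta_j+\epsilon$, whatever its running time or output class, has worst-case expected error at least $D_\epsilon/2$.*

*Proof.* Both $\hat f$ and $f^*$ lie in $\widetilde{\mathcal F}_\epsilon$. For the lower bound, any $f,f'\in\widetilde{\mathcal F}_\epsilon$ are valid targets that produce identical observations. The errors of any output against them sum to at least $P_X(f\neq f')$. □

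The guarantee holds separately for each collection of labelers. It relies on the output being a single member of $\mathcal F$.

**Example 4.2.** Let $P_X=\gamma$, let $\mathcal F$ be the homogeneous halfspaces, and let $f^*(x)=\operatorname{sign}(x_1)$. The labelers $g_\pm(x)=\operatorname{sign}(x_1\pm\sqrt3x_2)$ each have error $1/3$. A unit normal $w$ that meets both constraints up to $\epsilon$ has $(w_1\pm\sqrt3w_2)/2\ge\cos(\pi/3+\pi\epsilon)$. Hence $w_1\ge1-2\pi\epsilon$, and its error is $O(\sqrt\epsilon)$. A coin flip between $g_+$ and $g_-$ also meets both constraints, but has error $1/3$.

### 4.2 Hardness in low dimension

The exponent in Theorem 2.2 should be expected to grow with $1/\epsilon$. Already for $m=\mu=1$, statistical query algorithms have complexity $d^{\Omega(1/\epsilon^2)}$ (Diakonikolas et al., 2021b). Condition (1) is also unavoidable.

**Theorem 4.3.** *Assume the randomized Exponential Time Hypothesis (ETH). There are constants $\epsilon_0,c>0$ such that no algorithm running in time $N^{\Lambda/(\ln\Lambda)^c}$ finds a member of $\widetilde{\mathcal F}_{\epsilon_0}$ with probability $2/3$ whenever $\widetilde{\mathcal F}_0\ne\emptyset$. This holds for $P_X=\gamma$, homogeneous halfspaces, explicitly described labelers with all $\eta_j<0.1$, and*
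$$d=\Theta\big(\Lambda\ln m/\ln\ln m\big).$$

Thus (1) is tight up to the factor $\ln\ln m$, and the quasi-polynomial bound in Theorem 2.2 is tight up to powers of $\ln\Lambda$ in the exponent. Below the threshold, the labelers can force the unit normal to lie near a vertex of a cube and so encode a Boolean assignment. The proof is in Appendix E.

## 5 Conclusion

For smooth inputs and small models, denoising by error constraints can be carried out in polynomial time, without assumptions on the form of the labelers or on their dependence. Our exponents are large, so the result establishes tractability and is not a practical training method. It remains open to treat wide networks and reference measures other than the Gaussian. Our lower bound concerns finding a feasible classifier, and we do not know whether it extends to improper prediction of the target.

# A Additional related work

## A.1 Learning under error constraints

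Balsubramani & Freund (2015), Arachie & Huang (2021) and Mazzetto et al. (2021) impose accuracy constraints on labelings of the data. That feasible set is convex, but it does not use the fact that the target lies in $\mathcal F$. Lagrangian reductions (Agarwal et al., 2018) and multi-group learners (Rothblum & Yona, 2021) handle many conditional constraints, but return mixtures or other predictors outside the class.

## A.2 Agnostic learning

For one Gaussian distribution, Tikhonov & Vasilyan (2026) properly learn functions of $k$ halfspaces in time $d^{\tilde O(k^2/\epsilon^2)}+(k/\epsilon)^{O(k^3/\epsilon^{2.5})}$. For one smooth distribution, Diakonikolas et al. (2026b), building on Diakonikolas et al. (2026a), improperly attain error $(1+c)\mathrm{opt}+\epsilon$. Their running time is quasi-polynomial in $1/\epsilon$ and in the inverse smoothness parameter. Both works have better dependence on $\epsilon$ than ours in their settings. Neither finds one member of the class that meets constraints under many distributions.

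## A.3 Sources of the techniques

Reducing dimension with a Fisher information matrix is the idea of Zahm et al. (2022), who assume access to gradients of the density. A logarithmic bound on the important directions of a dense set goes back to Chang (2002). Our estimator is a form of score matching (Hyvärinen, 2005; Vincent, 2011), and we mollify losses as in Diakonikolas et al. (2010). Averaging over a missing Gaussian direction appears in Diakonikolas et al. (2021a). The walk adapts the guessing of perceptron-type updates from margin learning (Ben-David & Simon, 2000; Diakonikolas et al., 2019). The bundles in Appendix E are in the spirit of birthday repetition (Aaronson et al., 2014).

# B Proofs for the sketch

**Lemma B.1.** *Let $X\sim\nu$ be $\Lambda$-smooth.*

*(a) $\nu(S)^2\le e^\Lambda\gamma(S)$ for every event $S$.*

*(b) $\mathbb E_\nu F\le\Lambda+\ln\mathbb E_\gamma e^F$ for every function $F$.*

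*(c) $\|u\cdot X\|_{L^p}\le C|u|\sqrt{\Lambda+p}$ for $p\ge1$.*

*(d) Appending independent standard Gaussian coordinates to $X$, or applying a matrix with orthonormal rows, preserves $\Lambda$-smoothness.*

*Proof.* Cauchy–Schwarz gives (a). It also gives $\mathbb E_\nu e^{F/2}\le(e^\Lambda\mathbb E_\gamma e^F)^{1/2}$, and Jensen's inequality yields (b). For unit $u$, part (a) gives $\Pr(|u\cdot X|>t)\le\sqrt2e^{\Lambda/2-t^2/4}$, which integrates to (c). For (d), the density of an image relative to the Gaussian is a conditional expectation of the original density. □

Fix a $\Lambda$-source and an independent $Z\sim\gamma$. Define
$$\tau=\frac{\epsilon}{24L\sqrt k},\qquad\sigma=\sqrt{1-\tau^2},\qquad Y=\sigma X+\tau Z,\qquad R=Y-Z/\tau .$$
By (d), $Y$ is $\Lambda$-smooth. For smooth $h$ whose derivatives grow polynomially, Gaussian integration by parts in $Z$ gives
$$\mathbb E[(u\cdot R)h(a,Y)]=\mathbb E[(u\cdot Y)h(a,Y)-\partial_uh(a,Y)].\tag{2}$$

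**Lemma B.2.** *For a square integrable feature vector $\phi=\phi(a,Y)$, let $J_\phi=\mathbb E[R\phi^\top](I+\mathbb E[\phi\phi^\top])^{-1}\mathbb E[\phi R^\top]$. Then $\operatorname{tr}J_\phi\le4\Lambda/\tau^2$, and for all $u,c$,*
$$|\mathbb E[(u\cdot R)(c\cdot\phi)]|\le\|u\|_{J_\phi}\big(|c|^2+\mathbb E(c\cdot\phi)^2\big)^{1/2}.\tag{3}$$

*Proof.* Inequality (3) is Cauchy–Schwarz for the quadratic form $I+\mathbb E\phi\phi^\top$, and for each $u$ it is an equality for some $c\ne0$. Since $\phi$ is a function of $(a,Y)$, it follows that $\|u\|^2_{J_\phi}\le\mathbb E(u\cdot\mathbb E[R\mid a,Y])^2$.

Write $R=(\sigma/\tau)Y'$ with $Y'=\tau X-\sigma Z$, and let $v(a,Y)=\mathbb E[Y'\mid a,Y]$. It suffices to show that $\mathbb E|v|^2\le4\Lambda$. The pair $(Y,Y')$ is an orthogonal image of $(X,Z)$, so it is $\Lambda$-smooth. Put
$$F(y,y')=\max_{a'}\big\{v(a',y)\cdot y'-|v(a',y)|^2/2\big\}.$$
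Under the Gaussian law, the exponential of each expression in braces has mean one. Hence $\mathbb E_\gamma e^F\le e^\Lambda$. Taking $a'=a$ and using Lemma B.1(b), we get $\mathbb E|v|^2/2\le\mathbb EF(Y,Y')\le2\Lambda$. □

**Estimating $J_\phi$.** Suppose $\phi$ has $n$ entries with fourth moments at most $H\geq1$. The inverse in the definition of $J_\phi$ has norm at most one. Median-of-means estimates of the entries of $\mathbb E R\phi^\top$ and $\mathbb E\phi\phi^\top$ therefore determine $J_\phi$ to operator norm $1/(2d)$ in time $\mathrm{poly}(n,d,H,\Lambda/\tau)$. Adding $I/(2d)$ gives, with high probability, a matrix $\hat J_\phi\succeq J_\phi$ of trace at most $5\Lambda/\tau^2$. Inequality (3) remains true with $\hat J_\phi$.

**Lemma B.3.** *Let $p\geq2$ be even and $H=(C(\Lambda+p))^p$. In time $\mathrm{poly}(d^p,H,1/\tau)$ one can find, with high probability, a subspace $E$ of dimension at most $5\Lambda H/\tau^2$ such that $\|u\cdot Y\|_{L^p}\le\sqrt p$ for all unit $u\perp E$.*

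*Proof.* Take $\phi=Y^{\otimes(p-1)}$, and let $E$ be spanned by the eigenvectors of $\hat J_\phi$ with eigenvalue above $1/H$. The trace bound gives the dimension bound. For unit $u\perp E$ put $m_i=\mathbb E(u\cdot Y)^i$. Lemma B.1(c) gives $1+m_{2p-2}\le H$. So (2) and (3), with $c=u^{\otimes(p-1)}$, give $m_p-(p-1)m_{p-2}\le1$. Since $m_{p-2}\le m_p^{1-2/p}$, either $m_p\le1$ or $m_p\le p\,m_p^{1-2/p}$. □

Set $B=CkL/\epsilon$ and $\zeta=\epsilon\tau/(8Bk)$. Call $h(a,z)$ *tame* if $|\partial_{u_1}\cdots\partial_{u_n}h|\le B^n$ for all $n\ge0$ and all unit vectors $u_i\in\mathbb R^k$.

**Lemma B.4.** *In time $(de^\Lambda)^{\mathrm{poly}(\theta)}$ one can find, with high probability, $J\succeq0$ with $\operatorname{tr}J\le5\Lambda/\tau^2$ such that for all tame $h$, all $A\in\mathcal B$ and all $u$,*
$$|\mathbb E[(u\cdot R)h(a,AY)]|\le4\|u\|_J+2\zeta|u|/\tau .$$

*Proof.* Let $q=\lceil C_1(B^2k+\ln(1/\zeta))\rceil$ and $r=\lceil C_2q\sqrt\Lambda\rceil$ for large constants $C_1,C_2$. Take $E$ from Lemma B.3 with $p=4q$.

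*Polynomial approximation.* Write $AY=s+t$, with $s=AP_EY$ and $t=AP_{E^\perp}Y$, where $P_E$ denotes orthogonal projection. Lemmas B.3 and B.1(c) give
$$\big\||t|\big\|_{L^{4q}}\le2\sqrt{qk},\qquad \big\||s|\big\|_{L^{4r}}\le C\sqrt{k(\Lambda+r)}.$$
Expand $h(a,s+t)$ in $t$, and then expand each coefficient in $s$, to obtain
$$P=\sum_{n<q}\sum_{l<r}\frac{\nabla^{n+l}h(a,0)[t^{\otimes n}\otimes s^{\otimes l}]}{n!\,l!}.$$
Taylor's theorem gives
$$|h(a,AY)-P|\le\frac{(B|t|)^q}{q!}+\frac{(B|s|)^r}{r!}\sum_{n<q}\frac{(B|t|)^n}{n!}.$$
By Cauchy–Schwarz and $n!\ge(n/e)^n$, the right side has $L^2$ norm at most
$$\big(2eB\sqrt{k/q}\big)^q+\Big(\frac{CB\sqrt{k(\Lambda+r)}}{r}\Big)^re^{2B\sqrt{qk}}\ \le\ e^{-q}+e^{-r}e^{2q}\ \le\ \zeta .$$

*Features.* Consider all products of a tag indicator, an ordered tuple of fewer than $r$ coordinates of $P_EY$ in an orthonormal basis of $E$, and an ordered tuple of fewer than $q$ coordinates of $Y$. Their number is
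$$n_\phi\le e^\Lambda(1+\dim E)^r(1+d)^q.$$
By tameness, $P$ is a combination of these products with coefficients of modulus at most $B^{q+r}$. Let $\phi$ list the products, each multiplied by $B^{q+r}\sqrt{n_\phi}$. Then $P$ has the form $c\cdot\phi$ with $|c|\le1$, and so does $u\cdot Y$ for unit $u$.

We have $r\le\mathrm{poly}(\theta)\sqrt\Lambda$, $\ln(1+\dim E)\le\mathrm{poly}(\theta)\ln(2\Lambda)$, and $\sqrt\Lambda\ln(2\Lambda)\le2\Lambda$. Hence $n_\phi\le(de^\Lambda)^{\mathrm{poly}(\theta)}$. Hölder's inequality and Lemma B.1(c) bound the fourth moments of the features in the same way. So $J=\hat J_\phi$ can be computed in the stated time.

*The bound.* Let $|u|=1$. Since $\|P\|_{L^2}\le2$, inequality (3) gives $|\mathbb E[(u\cdot R)P]|\le3\|u\|_J$. With $\omega=\|u\cdot Y\|_{L^2}$, (2) and (3) give $\omega^2-1\le\|u\|_J(1+\omega)$, so $\omega\le1+\|u\|_J$. Therefore
$$|\mathbb E[(u\cdot R)(h-P)]|\le\zeta\|u\cdot R\|_{L^2}\le\zeta(1+\|u\|_J+1/\tau).$$
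Adding the two estimates proves the lemma. □

**Proof of Theorem 3.2.** Let $\tilde\ell(a,\cdot)$ be the convolution of $\ell(a,\cdot/\sigma)$ with the probability density proportional to
$$\prod_{i=1}^k\Big(\frac{\sin(Bz_i/(4\sqrt k))}{z_i}\Big)^4.$$
This density has Fourier support in the ball of radius $B$ and mean norm $O(k/B)$. By Bernstein's inequality, a bounded function with this Fourier support satisfies $\|\partial_uh\|_\infty\le B\|h\|_\infty$ for unit $u$. So $\tilde\ell$ is tame. By the choice of $B$, it is uniformly within $\epsilon/8$ of $\ell(a,\cdot/\sigma)$.

Put $\tilde{\mathcal L}(A)=\mathbb E\tilde\ell(a,AY+\Sigma_AG)$. The vector $(AY+\Sigma_AG)/\sigma$ differs from $AX+\Sigma_AG$ by $(\tau/\sigma)AZ+(1/\sigma-1)\Sigma_AG$, whose mean norm is at most $3\tau\sqrt k$. Hence $|\tilde{\mathcal L}-\mathcal L|\le\epsilon/4$ on $\mathcal B$.

Let $\Delta=A'-A$ have rows $\Delta_i$. Let $A_\lambda=A+\lambda\Delta$ and $H_\lambda(a,z)=\mathbb E_G\tilde\ell(a,z+\Sigma_{A_\lambda}G)$. The covariance $I-A_\lambda A_\lambda^\top$ has derivative $-\Delta A_\lambda^\top-A_\lambda\Delta^\top$. The Gaussian interpolation formula, which also holds for singular covariances, followed by (2) gives
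$$\frac{d}{d\lambda}\tilde{\mathcal L}(A_\lambda)=\mathbb E\big[\nabla H_\lambda\cdot\Delta Y-\operatorname{tr}(A_\lambda\Delta^\top\nabla^2H_\lambda)\big]=\sum_{i=1}^k\mathbb E\big[(\Delta_i\cdot R)\,\partial_iH_\lambda\big],$$
with all derivatives of $H_\lambda$ evaluated at $(a,A_\lambda Y)$. Each $\partial_iH_\lambda/B$ is tame, and $|\Delta_i|\le2$. By Lemma B.4 the derivative has modulus at most
$$4B\sqrt k\,\|\Delta\|_J+4Bk\zeta/\tau=4B\sqrt k\,\|\Delta\|_J+\epsilon/2 .$$
Integrate over $\lambda\in[0,1]$ and take $M=16B^2kJ$. □

# C Proofs for Lipschitz constraints

**Proof of Lemma 3.3.** Suppose $\|V-A_t\|_{M_t}\ge\epsilon$. Some row $\Delta_i$ of $V-A_t$ then has $\|\Delta_i\|_{M_t}\ge\epsilon/\sqrt k$. The variable $\Delta_i\cdot\xi$ is symmetric, has variance $\|\Delta_i\|_{M_t}^2$, and has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, with probability at least $1/(24k)$ the step picks this row and $\Delta_i\cdot\xi\ge\epsilon/\sqrt{2k}$.

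We have $|\xi|^2\le T$, and projection onto $\mathcal B$ does not increase the distance to $V$. On this event, therefore,
$$\|V-A_{t+1}\|_F^2\le\|V-A_t\|_F^2-\epsilon^2/(2kT).$$
Call step $t$ good if this decrease occurs or if $\|V-A_t\|_{M_t}<\epsilon$. All $n$ steps are good with probability at least $(24k)^{-n}$. They cannot all be decreases, because $\|V-A_0\|_F^2=k$. □

**Proof of Theorem 3.4.** Let $\epsilon'=\epsilon/6$. Compute sketches $M_j$ of accuracy $\epsilon'$, with traces at most $T=\mathrm{poly}(\theta)\Lambda$.

*Search.* Run the walk with accuracy $\epsilon'$. At $A_t$, estimate every $\mathcal L_j(A_t)$ to within $\epsilon'$. Stop if all estimates are at most $\eta_j+3\epsilon'$. Otherwise take a random $M_j$-step for a violated $j$. In that case $\mathcal L_j(A_t)>\mathcal L_j(V^*)+2\epsilon'$, so $\|V^*-A_t\|_{M_j}>\epsilon'$.

Apply Lemma 3.3 with $M_t=0$ once the walk has stopped. Apart from the negligible chance of a failed estimate, a run stops within $n$ steps with probability at least $(24k)^{-n}\ge e^{-\mathrm{poly}(\theta)\Lambda}$. Repeated runs thus yield $A\in\mathcal B$ with $\mathcal L_j(A)\le\eta_j+4\epsilon'$ for all $j$.

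*Completion.* Let $\Theta$ be a uniformly random frame with rows in $\ker A$, a space of dimension $d'\ge d/2$. Then $V=A+\Sigma_A\Theta$ is a frame, and $\|V-A\|_{M_j}\le\|\Theta\|_{M_j}$.

For unit $v$, the even moments of $\sqrt{d'}\,v\cdot\Theta_i$ are at most those of a standard Gaussian. So $\mathbb E\exp(d'(v\cdot\Theta_i)^2/4)\le\sqrt2$. Diagonalizing $M_j$ and using convexity gives $\mathbb E\exp(d'\|\Theta_i\|_{M_j}^2/(4T))\le\sqrt2$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$\|\Theta\|_{M_j}^2\le8kT\ln(3km)/d\quad\text{for all }j.$$
The dimension assumption makes this at most $\epsilon'^2$. The inequality can be checked, so we redraw $\Theta$ until it holds. Theorem 3.2 then gives $\mathcal L_j(V)\le\eta_j+6\epsilon'$.

*Small dimension.* Here we instead test every element of an $\epsilon'/\sqrt T$-net of the frames in Frobenius norm. By Theorem 3.2, one of them has all risks at most $\eta_j+2\epsilon'$. When $d\le\mathrm{poly}(\theta)\Lambda\ln(2m)$, the net has size $(kT/\epsilon)^{O(kd)}\le N^{\mathrm{poly}(\theta)\Lambda\ln(2\Lambda)}$. □

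**Proof of Corollary 3.5.** Factor the first layer as $DV$, with $V$ a frame and $D\in\mathbb R^{k\times k}$ of the same Frobenius norm as the layer. Once $D$ and the other weights are fixed, $1-p(x)_y$ is an $O(L^2)$-loss of $Vx$ with tag $y$. Since $\mathbb E|VX|=O(\sqrt{k\Lambda})$, moving these $O(k^2+kK)$ parameters by $\epsilon/\mathrm{poly}(kL\Lambda)$ changes each risk by at most $\epsilon/4$. For every point of a net of this radius inside the parameter ball, run Theorem 3.4 with bounds $\eta_j+\epsilon/4$ and accuracy $\epsilon/4$. Keep the best output on fresh samples. □

# D Proofs for constraints on the classifier

## D.1 Counting heavy slabs

**Proof of Lemma 3.6.** By scaling we may take $s=1$, and we may assume the set is finite. Put $r_0=8/\alpha$. Choose $w_1,w_2,\dots$ greedily from the set, with $w_l$ at the largest distance $\delta_l$ from the span of its predecessors. Continue as long as $\delta_l\ge r_0$. This gives $\delta_1\ge\dots\ge\delta_n\ge r_0$.

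Let $b_l$ attain $\pi_1(w_l)$, let $\lambda_l=\ln(\alpha\delta_l)>2$, and define
$$F(x)=\sum_l\lambda_l\mathbf 1[|w_l\cdot x-b_l|\le1].$$
Under $\gamma$, given the earlier projections, $w_l\cdot X$ is Gaussian with standard deviation $\delta_l$. The $l$-th slab thus has conditional probability at most $1/\delta_l$, and $\mathbb E_\gamma e^F\le(1+\alpha)^n$. Lemma B.1(b) gives $\alpha\sum_l\lambda_l\le\Lambda+\alpha n$. Since $n\le\frac12\sum_l\lambda_l$, we obtain $\sum_l\lambda_l\le2\Lambda/\alpha$.

For $i\ge1$, let $E_i$ be spanned by the Gram–Schmidt directions with $2^{i-1}r_0\le\delta_l<2^ir_0$. By the greedy choice, every vector of the set has a component of norm at most $2^ir_0$ in $E_i$. Its component orthogonal to all the $E_i$ has norm at most $r_0$.

Cover the ball of radius $2^ir_0$ in $E_i$ by $(3\cdot4^i)^{\dim E_i}$ balls of radius $2^{-i}r_0$. For each direction $l$ in $E_i$ we have $3\cdot4^i\le e^{2\lambda_l}$. Taking products, the set is covered by at most $\exp(2\sum_l\lambda_l)\le e^{4\Lambda/\alpha}$ balls of radius $2r_0$. Each ball contains at most one element. □

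## D.2 Listing heavy slabs

**Proof of Theorem 3.7.** Lemma B.1(a) shows that
$$\pi_s(w)\ge\alpha\quad\Longrightarrow\quad|w|\le se^\Lambda/\alpha^2.\tag{4}$$
Let $n=\lceil\log_2(e^\Lambda/\alpha^2)\rceil$. The vectors $2^{i-n}w$, for $0\le i\le n$, all have $\pi_1\ge\alpha$. We build lists so that the $i$-th contains a point within $\varrho$ of $2^{i-n}w$. The initial list is $\{0\}$.

*One round.* For each point of the current list, let $c$ be twice that point. Tag $X$ with the integer $a$ nearest to $c\cdot X$, clipped so that $|a-c\cdot X|\le1/2$ except with probability $\alpha/8$. All list members will have $\pi_4\ge\alpha/8$. By (4) and Lemma B.1(c), this defines an $O(\Lambda+\ln(1/\alpha))$-source.

Compute its sketch $M$ with $k=1$, $L=2\varrho$ and accuracy $\alpha/8$. Run $e^{\mathrm{poly}(1/\alpha)\Lambda}$ walks with this fixed $M$ and the same accuracy. Form the candidates $c+tu$, where $u$ is any visited point and $t$ ranges over a grid in $[0,2\varrho]$ of mesh $\alpha/(C\sqrt\Lambda)$.

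Estimate $\pi_4$ for every candidate to within $\alpha/8$, using the empirical distribution function. Discard those with estimate below $\alpha/4$. The next list is a maximal subset of all survivors with pairwise distances above $1024/\alpha$. Survivors have $\pi_4\ge\alpha/8$, so Lemma 3.6 bounds the size of this list by $e^{32\Lambda/\alpha}$.

*Correctness.* Let $w'$ be the multiple of $w$ that the round must approximate. By induction, $w'=c+t^*v$ for one of the centers $c$, a unit vector $v$, and $t^*\in[0,2\varrho]$. Let $t$ be the grid point nearest to $t^*$, and let $b$ attain $\pi_1(w')$. By Markov's inequality, $|(t-t^*)v\cdot X|\le1/2$ except with probability $\alpha/8$.

Write $[\,\cdot\,]_0^1$ for clipping to $[0,1]$. The $2\varrho$-loss
$$\ell(a,z)=\big[\,3-|a+tz-b|\,\big]_0^1$$
then has $\mathcal L(v)\ge3\alpha/4$. The algorithm need not know this loss, because the sketch works for all losses.

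By Lemma 3.3, with high probability some visited $u$ has $\|u-v\|_M<\alpha/8$. Both $u$ and $\bar u=(u+v)/2$ then have relaxed risk at least $\alpha/2$. We use these two facts separately.

Conditioning on $G$ in $\mathcal L(u)\ge\alpha/2$, and accounting for the clipping of the tag, gives $\pi_4(c+tu)\ge3\alpha/8$. So this candidate survives.

Conditioning on $(a,X)$ in $\mathcal L(\bar u)\ge\alpha/2$, and bounding the density of $G$, gives $t\sqrt{1-|\bar u|^2}\le6/\alpha$. The parallelogram law gives $1-|\bar u|^2\ge|u-v|^2/4$. Hence $t|u-v|\le12/\alpha$ and $|c+tu-w'|\le13/\alpha$.

By maximality, the next list has a point within $1037/\alpha\le\varrho$ of $w'$. □

## D.3 Proof of Theorem 2.2

Fix $f_{W,b}\in\widetilde{\mathcal F}_0$ and let $\alpha=\epsilon/(8k)$.

*Choosing a scale.* Let $\mathcal H$ be the set of vectors with $\pi_1\ge\alpha$ under at least one $\nu_j$. It contains a neighborhood of zero and is bounded by (4). Whenever a row $w_i$ of $W$ is nonzero, rescale $(w_i,b_i)$ by a positive factor so that $w_i\in\mathcal H$ and $2w_i\notin\mathcal H$. If $w_i=0$, take $b_i=\pm1$ with the appropriate sign. The classifier is unchanged, and
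$$\nu_j(|w_i\cdot X-b_i|\le1/2)<\alpha\quad\text{for all }i,j.\tag{5}$$

*Anchoring.* Apply Theorem 3.7 to every $\nu_j$. For each $k$-tuple of anchors, choose a frame $Q$ whose row space contains the tuple. With high probability, one tuple approximates all rows of $W$ to within $\varrho$. For that tuple we can write
$$W=UQ+DV^*,$$
where $V^*$ is a frame with rows in $\ker Q$ and $U,D\in\mathbb R^{k\times k}$. The rows of $U$ have norm at most $e^\Lambda/\alpha^2$, and the rows of $D$ have norm at most $\varrho$.

For any frame $V$ with rows in $\ker Q$, put
$$p_V(x)=UQx+DVx-b,\qquad f_V=\psi(\operatorname{sign}p_V).$$
The classifier $f_V$ is $f_{W,b}$ composed with an orthogonal map, so it belongs to $\mathcal F$.

*Discretizing.* Let $R_0=C\sqrt{k\Lambda/\epsilon}$. For every $V$ and $j$, the event $\mathcal E_V=\{|QX|\le R_0,\ |VX|\le R_0\}$ has $\nu_j$-probability at least $1-\epsilon/8$. On this event the entries of $UQX+DVX$ have modulus at most $R_1=(e^\Lambda/\alpha^2+\varrho)R_0$.

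Let $b'$ be $b$ clipped to $[-R_1-1,R_1+1]^k$, and let $p'_V$ be $p_V$ with $b'$ in place of $b$. On $\mathcal E_V$, the vectors $p_V$ and $p_V'$ have the same signs and the same entries of modulus at most $1/2$.

Enumerate triples $(\tilde U,\tilde D,\tilde b)$ on a grid over these ranges. Choose it fine enough that one triple matches the rows of $U$ and $D$ to within $1/(32R_0)$, and the entries of $b'$ to within $1/32$. There are $N^{\mathrm{poly}(k/\epsilon)}$ choices of tuple and triple. We run the following steps for all of them, with a time limit, and analyze the correct choice.

*Ramp losses.* Tag $X\sim\nu_j$ with $a=(y,o)$, where $y=g_j(X)$. The vector $o$ is $\tilde UQX-\tilde b$ rounded to $\frac1{16}\mathbb Z^k$ if $|QX|\le R_0$, and is zero otherwise. This tag and the projection of $X$ on $\ker Q$ form a $\mathrm{poly}(k/\epsilon)\Lambda$-source.

Let $Z_y=\{p\in\mathbb R^k:\psi(\operatorname{sign}p)\ne y\}$ and
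$$\ell(a,z)=\big[\,2-8\operatorname{dist}_\infty(o+\tilde Dz,\ Z_y)\,\big]_0^1,$$
with $\ell=0$ if $Z_y$ is empty. This is an $8(\varrho+1)$-loss, computable in time $2^{O(k)}$. On $\mathcal E_V$ we have $\|o+\tilde DVX-p'_V(X)\|_\infty\le1/8$, and therefore
$$\mathbf 1[f_V(X)\ne y]\ \le\ \ell(a,VX)\ \le\ \mathbf 1[f_V(X)\ne y]+\mathbf 1\big[\min_i|p_V(X)_i|\le1/2\big].$$
Taking expectations and using (5), we get
$$\mathcal L_j(V^*)\le\eta_j+\epsilon/4,\qquad \rho_j(f_V)\le\mathcal L_j(V)+\epsilon/8\quad\text{for every }V.$$
Apply Theorem 3.4 in $\ker Q$ with bounds $\eta_j+\epsilon/4$ and accuracy $\epsilon/8$. Condition (1) implies its dimension requirement, and otherwise we use its second running time bound. It returns $V$ with $\rho_j(f_V)\le\eta_j+\epsilon/2$ for all $j$.

*Returning a member of the class.* The algorithm does not know $f_V$ exactly, but it knows the $2k$-dimensional subspace on which $f_V$ depends. Rotate onto this subspace the net of Definition 2.1, taken with radius $\epsilon^2e^{-\Lambda}/16$. By Lemma B.1(a), some net element disagrees with $f_V$ with probability at most $\epsilon/4$ under every $\nu_j$. This element lies in $\widetilde{\mathcal F}_{3\epsilon/4}$.

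Finally, estimate every $\rho_j$ to within $\epsilon/8$ for all net elements over all choices. The candidate with the smallest estimate of $\max_j(\rho_j-\eta_j)$ lies in $\widetilde{\mathcal F}_\epsilon$. □

## D.4 Admissible classes

Consider ReLU networks of a fixed architecture with $h$ hidden units and a fully connected first layer. Under each of the $2^h$ activation patterns, every pre-activation and every difference of two outputs is affine in $x$. The signs of these $k=2^h(h+K^2)$ affine functions determine the predicted label by a fixed rule $\psi$. Rotations preserve the class and the norm of the weights. If a network's prediction depends only on the first $2k$ coordinates, we may set its other input weights to zero.

To construct the net, draw $\mathrm{poly}(k/\alpha)$ Gaussian points in $\mathbb R^{2k}$. By the VC theorem, with high probability any two networks whose $k$ signs agree on all these points disagree on Gaussian measure at most $\alpha$. These signs and the norm bound are polynomial conditions of degree $O(k)$ in $\mathrm{poly}(k)$ weights. For $s$ polynomials of degree $D$ in $n$ variables, a point in each realizable sign condition can be computed in $s^{n+1}D^{O(n)}$ operations (Basu et al., 2006, Chapter 13). This gives the net. The same argument applies to the other classes named in Section 2.

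# E Proof of hardness in low dimension

We use a standard consequence of randomized ETH, obtained from sparsification (Impagliazzo et al., 2001), the quasilinear PCP of Dinur (2007), and degree reduction (Papadimitriou & Yannakakis, 1991). Consider 3-CNF formulas on $n$ variables, with three distinct variables per clause and at most $\Delta$ occurrences of each variable. For some constants $\Delta,\beta,c_0>0$, no randomized algorithm running in time $2^{n/(\ln n)^{c_0}}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\beta n$ clauses.

**Construction.** Let $\zeta=\min\{1/4,\beta/(14\Delta)\}$, $t=\lfloor\zeta\sqrt n\rfloor$ and $d=n+1$. Index coordinates from $0$, and write a unit normal as $w=(w_0,s/\sqrt{2n})$ with $s\in\mathbb R^n$.

A *test* is either $\pm e_i$ for some $i\in[n]$, or the sum of the three signed basis vectors of a clause. A *bundle* $v$ is a sum of $t$ tests with disjoint supports, so $t\le|v|^2\le3t$. Every labeler votes $+1$. We start with the coverage sets
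$$S_v=\{x:\ v\cdot x\ge|v|^2\sqrt{2n}/t\}\quad\text{for each bundle }v,\qquad S_\pm=\{x:\ |x_0\mp1|\le1/n\}.$$

Let $\Phi$ be the Gaussian distribution function. For unit $u$ and $r\to\infty$, the error of $w$ on $\{u\cdot x\ge r\}$ is $\Phi(-r\,u\cdot w)+o(1)$, uniformly in $w$. To see this, put $z=u\cdot w$. The error equals $\mathbb E\,\Phi(-z\,(u\cdot X)/\sqrt{1-z^2})$, and conditionally $u\cdot X/r\to1$ in probability. If $|z|\le r^{-1/2}$, the argument is $-rz(1+o(1))$. Otherwise both expressions are within $o(1)$ of the same endpoint of $[0,1]$.

Up to $o(1)$, the errors of $w$ are therefore
$$\Phi(-v\cdot s/t)\ \text{ on }S_v,\qquad\Phi\Big(\mp\frac{w_0}{\sqrt{1-w_0^2}}\Big)\ \text{ on }S_\pm.\tag{6}$$

To make the labelers accurate, enlarge each set $S$ to $S'=S\cup\{x_0\ge r_S\}$, choosing $r_S$ so that $\gamma(S')=10\gamma(S)$. Since $\gamma(S)=o(1)$, we have $r_S\to\infty$ uniformly. Assign the bound $\Phi(1)/10+\epsilon_0$ to each $S'_v$, and $\Phi(\mp1)/10+\epsilon_0$ to $S'_\pm$. For $\epsilon_0\le0.01$, all bounds are below $0.1$. Rounding the thresholds to polynomially many bits changes the errors by $o(1)$.

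**Completeness.** Let $s\in\{\pm1\}^n$ satisfy the formula, and let $w_0=1/\sqrt2$. Every test has inner product at least $-1$ with $s$, and the error on $\{x_0\ge r_S\}$ is $o(1)$. By (6), $w$ meets all bounds for large $n$.

**Soundness.** Suppose a unit $w$ meets all bounds up to $\epsilon_0$. Its error on each $S$ is at most ten times its error on $S'$. If $\epsilon_0$ is small in terms of $\zeta$ and $n$ is large, (6) gives
$$v\cdot s\ge-(1+\zeta)t\ \text{ for every bundle }v,\qquad |s|^2=2n(1-w_0^2)\ge(1-\zeta)n.$$

The bundles of signed basis vectors show that the $t$ largest values $|s_i|$ sum to at most $(1+\zeta)t$. These coordinates contribute at most $4t^2\le\zeta n$ to $|s|^2$, and all others have $|s_i|\le1+\zeta$. If $n_0$ of the others have $|s_i|<1/2$, then
$$(1-2\zeta)n\le(1+\zeta)^2n-\tfrac34n_0 .$$
So $n_0\le6\zeta n$, and at most $7\zeta n$ coordinates in total have $|s_i|<1/2$.

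Suppose $\operatorname{sign}(s)$ violates at least $\beta n$ clauses. At least $\beta n/2$ of them avoid the small coordinates, and each of these has a test whose inner product with $s$ is at most $-3/2$. Among them we can greedily choose $t$ with disjoint supports, since $\beta n/(6\Delta)\ge t$. Their bundle has $v\cdot s\le-3t/2$, a contradiction. Hence $\operatorname{sign}(s)$ violates fewer than $\beta n$ clauses. This can be checked directly, so finding $w$ decides the gap problem.

**Size.** We have $\ln m=\Theta(\sqrt n\ln n)$, $\kappa=1$, and $\Lambda=\Theta(\ln(1/\mu))=\Theta(n/t)=\Theta(\sqrt n)$. Thus $d=\Theta(\Lambda\ln m/\ln\ln m)$ and $\ln N=\Theta(\sqrt n\ln n)$. The instance and its samples can be generated with overhead $N^{O(1)}$. An algorithm running in time $N^{\Lambda/(\ln\Lambda)^{c_0+2}}$ would therefore decide the gap problem in time $2^{O(n/(\ln n)^{c_0+1})}$, contradicting randomized ETH. This proves Theorem 4.3. □
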